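# THE CURVATURE OF THE LEAST SQUARES CROSS-VALIDATION CRITERION ESTIMATES THE RATE OF CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study univariate density estimation with the Gaussian kernel. Let $T_n$ be the normalized second derivative of the least squares cross-validation criterion at its minimum. For every square integrable density, we show that $T_n$ converges in distribution if and only if the optimal bandwidth is regularly varying in $n$. If its index is $-1/\tau$, then $T_n\to\tau$ almost surely. For piecewise smooth densities the limit is 2 with jumps, 4 with kinks only and 5 with neither. If $\tau>1$, we also obtain a consistent estimate of the integrated squared error. If the limit exists and the density is bounded and almost everywhere continuous, $T_n$ is asymptotically normal. Finally, we find the minimax rate for estimating $\tau\in(1,5-\rho)$ over bounded densities whose Fourier tail follows a power law with a remainder of known order $\rho\le1$. For $\rho=1/2$ the rate is $n^{-1/(2\tau)}$ and $T_n$ attains it. In that class the optimal bandwidth for $N$ observations can be predicted from $n$ observations exactly when $n/(\log N)^{2\tau}\to\infty$.

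*Key words and phrases.* Density estimation, cross-validation, estimation of smoothness, regular variation, minimax rates.

## 1. Introduction and results

Suppose that $X_1,X_2,\dots$ are independent observations from a square integrable density $f$ on the real line. For any function $J$ write $J_h(x)=h^{-1}J(x/h)$. We consider the estimator

$$f_{nh}(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),$$

where $K$ is the standard normal density, and we put $R=\int K^2$. The error of the estimator is $\mathrm{ISE}_n(h)=\int(f_{nh}-f)^2$, with expectation $\mathrm{MISE}_n(h)$. Let $h_n^*$ minimize $\mathrm{MISE}_n$ and let $M_n$ be the minimum value. The cross-validation bandwidth $H_n$ of Rudemo (1982) and Bowman (1984) minimizes

$$\mathrm{LS}_n(h)=\int f_{nh}^2-\frac{2}{n(n-1)}\sum_{i\ne j}K_h(X_i-X_j).$$

Both minima are over all $h>0$, and ties may be broken in any measurable way.

For a class of compactly supported kernels, Stone (1984) proved that cross-validation is asymptotically optimal at every bounded density. Hall and Marron (1987) found its limit distribution for smooth densities, and van Es (1992) did so for densities with jumps or kinks. Their three cases are described by a single number $\tau$, equal to 2 for jumps, 4 for kinks and 5 for smooth densities:

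$$h_n^*\asymp n^{-1/\tau},\qquad M_n\asymp n^{-1+1/\tau},\qquad H_n/h_n^*-1=O_p(n^{-1/(2\tau)}).\tag{1.1}$$

The last relation is the paradox noted by van Es: the bandwidth is estimated better when the density is rougher.

Cross-validation finds a good bandwidth without knowing $\tau$, but other basic questions depend on this number. How large is the error of the estimate? How much would be gained from more data? How should a bandwidth computed from a subsample be rescaled? The usual rescaling [Marron (1987), Hall and Robinson (2009)] presumes $\tau=5$ and gives the wrong order when $\tau<5$. We ask when $\tau$ can be found from the data, and how accurately.

Our starting point is Lemma 2.1 of van Es (1992), in which the second derivative of $\mathrm{LS}_n$ is expanded as a step towards the limit theorem. The numerical factors in its three expansions are 2, 4 and 5. This suggests using that derivative as an estimator.

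**DEFINITION 1.1.** The curvature statistic is

$$T_n=\frac{nH_n^3}{R}\,\mathrm{LS}_n''(H_n).$$

It is invariant under changes of location and scale and has no tuning parameter. Our main theorem shows that it recovers the exponent in (1.1) whenever the optimal bandwidth varies regularly, and that it converges in no other case.

Recall that a positive function $g$ is regularly varying at 0, or at $\infty$, with index $\theta$ if $g(tx)/g(x)\to t^\theta$ there for all $t>0$. A sequence $(x_n)$ is regularly varying if $t\mapsto x_{\lfloor t\rfloor}$ is. Let $\varphi$ be the characteristic function of $f$ and put $\nu(du)=|\varphi(u)|^2du/(2\pi)$. The integrated squared bias of $f_{nh}$ is

$$B(h)=\int(1-e^{-h^2u^2/2})^2\,\nu(du).$$

**THEOREM 1.2.** *Let $f$ be square integrable and let $\tau>0$. The following statements are equivalent.*

(a) *$h_n^*$ is regularly varying with index $-1/\tau$.*

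(b) *$B'$ is regularly varying at 0 with index $\tau-2$.*

(c) *$T_n\to\tau$ almost surely.*

(d) *$T_n\to\tau$ in probability.*

*For $\tau>1$ they are also equivalent to:*

(e) *$M_n$ is regularly varying with index $-1+1/\tau$.*

*Moreover, if $T_n$ converges in distribution, then the limit is a constant in $[1,5]$.*

When (a) holds we say that $f$ *has index* $\tau$. The value of $\mathrm{LS}_n$ estimates the error only up to the unknown constant $\int f^2$. The location and curvature of its minimum give the error itself.

**COROLLARY 1.3.** *Let $f$ have index $\tau>1$ and put*

$$\widehat M_n=\frac{R}{nH_n}\cdot\frac{T_n}{T_n-1}.$$

*Then $\widehat M_n/M_n\to1$ almost surely, and $\widehat M_n/\mathrm{ISE}_n(H_n)\to1$ in probability.*

To describe the limit distributions we need the function

$$q(v)=2v^2e^{-v^2/2}(1-e^{-v^2/2})=v^4\int_1^2e^{-rv^2/2}\,dr.\tag{1.2}$$

Let $J^{(1)}$ and $J^{(2)}$ have Fourier transforms $q(v)/\tau$ and $vq'(v)-(\tau-1)q(v)$. With $h=h_n^*$, define $\tau_n=nh^3\,\mathrm{MISE}_n''(h)/R$ and

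$$\sigma_{ni}^2=R^{-2}\Big(2\int (J^{(i)})^2\int f^2+4nh\operatorname{var}\big((J^{(i)}_h*f)(X_1)\big)\Big),\qquad i=1,2.$$

We denote the Fourier tail of $f$ by $S(x)=\nu(\{u:|u|>x\})$.

**THEOREM 1.4.** *Let $f$ be bounded and almost everywhere continuous, with index $\tau$. Then $\sigma_{n1}$ and $\sigma_{n2}$ are bounded away from 0 and $\infty$, and*

$$\frac{H_n/h_n^*-1}{\sigma_{n1}\sqrt{h_n^*}}\to_{\mathscr D}N(0,1),\qquad\frac{T_n-\tau_n}{\sigma_{n2}\sqrt{h_n^*}}\to_{\mathscr D}N(0,1).$$

*We may replace $\tau_n$ by $\tau$ if $1<\tau<9/2$ and, for some $\alpha>0$,*

$$S(x)=\alpha x^{1-\tau}\big(1+o(x^{-1/2})\big),\qquad x\to\infty.\tag{1.3}$$

Since $\sqrt{h_n^*}=n^{-1/(2\tau)+o(1)}$, the paradox extends to all indices, and it applies to $T_n$ as well as to $H_n$. The last part of the theorem also gives confidence intervals. Split the sample into a fixed number $k\ge2$ of equal blocks and compute the curvature statistic in each. The Student interval based on these $k$ values has asymptotically exact coverage for $\tau$.

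Next we show that the paradox is a property of the estimation problem. Fix $0<\rho\le1$ and $\Lambda>1$.

**CONDITION S.** The density $f$ is bounded by $\Lambda$, and for some $\alpha\in[1/\Lambda,\Lambda]$,

$$|S(x)-\alpha x^{1-\tau}|\le\Lambda x^{1-\tau-\rho},\qquad x\ge1.$$

For $\tau>1$, let $\mathscr F_\tau$ be the class of these densities, and write $\tau(f)=\tau$ for its members. Let $\mathscr F_{\tau,n}$ be the union of the $\mathscr F_{\tau'}$ with $|\tau'-\tau|\le1/\log n$. Put

$$\kappa=\begin{cases}\rho-\frac12,&\rho\le\frac12,\\ 2\rho-1,&\rho\ge\frac12,\end{cases}\qquad r_n(\tau)=n^{-\rho/(\tau+\kappa)}.$$

**DEFINITION 1.5.** Let $L_n=\log n/\log(1/H_n)$ and $\widetilde H_n=n^{-1/(L_n+\kappa)}$. We define

$$\widehat\Gamma_n(h)=1+\frac{nh^2}{R}\,\mathrm{LS}_n'(h),\qquad T_n^{(\rho)}=\frac{\widetilde H_n\widehat\Gamma_n'(\widetilde H_n)}{\widehat\Gamma_n(\widetilde H_n)}.$$

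Here and elsewhere a statistic is given an arbitrary value where its formula is undefined. The estimator $T_n^{(\rho)}$ does not use $\tau$, $\alpha$ or $\Lambda$. For $\rho=1/2$ we have $\widetilde H_n=H_n$ and $T_n^{(1/2)}=T_n$.

**THEOREM 1.6.** (i) *For every compact set $I\subset(1,5-\rho)$,*

$$\lim_{z\to\infty}\limsup_{n\to\infty}\ \sup_{\tau\in I}\ \sup_{f\in\mathscr F_\tau}P_f\big(|T_n^{(\rho)}-\tau|>z\,r_n(\tau)\big)=0.$$

(ii) *Let $\tau>1$ and let $\Lambda$ be large enough, depending on $\tau$ and $\rho$. There is a $c>0$ such that every sequence of estimators $\hat\tau_n$ satisfies*

$$\liminf_{n\to\infty}\ \sup_{f\in\mathscr F_{\tau,n}}P_f\big(|\hat\tau_n-\tau(f)|\ge c\,r_n(\tau)\big)\ge\tfrac13.$$

For every $\rho$ the minimax rate improves as $\tau$ decreases. Its form changes at $\rho=1/2$, where the best scale for measuring smoothness is the cross-validation bandwidth itself.

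The theorem determines how far one can extrapolate from a pilot sample. With $T=T_n^{(\rho)}$, put

$$H_{n,N}=H_n\Big(\frac nN\Big)^{1/T},\qquad M_{n,N}=\frac{R}{NH_{n,N}}\cdot\frac{T}{T-1}.$$

**COROLLARY 1.7.** *Let $1<\tau<5-\rho$, let $\Lambda$ be as in Theorem 1.6(ii) and let $N=N_n\ge n$. If $r_n(\tau)\log N\to0$, then $H_{n,N}/h_N^*$ and $M_{n,N}/M_N$ tend to 1 in probability, uniformly over $\mathscr F_{\tau,n}$. Otherwise no estimator of $h_N^*$ or of $M_N$ based on $X_1,\dots,X_n$ has this property.*

For $\rho=1/2$ the condition reads $n/(\log N)^{2\tau}\to\infty$.

**REMARK 1.8.** Let $f$ have bounded support and finitely many twice continuously differentiable pieces, with finite one-sided limits of $f$, $f'$ and $f''$, as in van Es (1992). We verify at the end of Section 2 that (1.3) holds with $\tau=2$ if $f$ has a jump, and with $\tau=4$ if $f$ is continuous and has a kink. So $T_n-\tau$ is asymptotically normal, of order $n^{-1/4}$ and $n^{-1/8}$, respectively. In the remaining case $T_n\to5$ almost surely.

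**REMARK 1.9.** Estimates of smoothness based on the decay of wavelet or Fourier coefficients occur in Giné and Nickl (2010), Dziedziul, Kucharska and Wolnik (2011) and Schennach (2020). Bertail, Politis and Romano (1999) estimate unknown rates of convergence by subsampling. We do not know of an earlier counterpart of Theorem 1.2 or Theorem 1.6 for densities.

The closest results concern other models. Mason (1982) characterized the consistency of Hill's tail index estimator by regular variation, and Hall and Welsh (1984) found the minimax rate for that index. Gloter and Hoffmann (2007) obtained the rate $n^{-1/(4H+2)}$ for the Hurst index $H$ of a fractional Brownian motion observed with noise. With $\tau=2H+1$ this is our rate for $\rho=1/2$. Our lower bound uses the Hall–Welsh idea of changing the exponent beyond a threshold, and random signs as in Bickel and Ritov (1988).

**REMARK 1.10.** The Gaussian kernel differs from the compactly supported kernels of van Es (1992). We use it because the converse half of Theorem 1.2 rests on the analyticity of $B$, and we make no claim for other kernels. Theorem 1.6 gives rates, not optimal constants, and we do not treat adaptation to an unknown $\rho$.

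## 2. Proofs

Let $D=h\,d/dh$ and put

$$A(h)=hB'(h)=\int q(hu)\,\nu(du),\qquad G(h)=hA(h),\qquad\Gamma_n(h)=\frac{nG(h)}R.$$

Statement (b) says that $G$ is regularly varying with index $\tau$. Since $\mathrm{LS}_n'(H_n)=0$, we have

$$\widehat\Gamma_n(H_n)=1,\qquad D\widehat\Gamma_n(H_n)=T_n.\tag{2.1}$$

We shall show that $\widehat\Gamma_n$ is close to $\Gamma_n$, so that $T_n$ measures the logarithmic slope of $G$ at $H_n$. The difficulty in the converse is that $H_n$ may jump over long ranges of bandwidths as $n$ grows. We have to show that convergence of $T_n$ excludes this.

Below, $c$ and $C$ are positive constants which may change from line to line, and $\|\cdot\|$ is the $L^2$ norm. The function $A$ is positive and bounded, and $A(0+)=0$. By (1.2), $G(h)/h^5$ is decreasing. Hence

$$D\Gamma_n\le5\Gamma_n,\qquad\Gamma_n(h)\ge cnh^5\quad\text{for }0<h\le e.\tag{2.2}$$

We use two further facts repeatedly.

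**(N)** Let $g_n(t)=\Gamma_n(th_n)$ for some $h_n>0$. If $(g_n(t))$ is bounded for every $t>0$, then each subsequence has a further subsequence which converges to an analytic function on $(0,\infty)$, locally uniformly and with all derivatives.

Indeed, by (1.2), $G$ is holomorphic in the sector $|\arg z|<\pi/4$, with $|G(z)/z^5|\le G(x)/x^5$ for $x=(\operatorname{Re}z^2)^{1/2}$. So Montel's theorem applies.

**(R)** Let $g$ be regularly varying at 0 or $\infty$ with index $\theta\ne0$, and let $s_n$ and $t_n$ tend to that point. If $g(s_n)/g(t_n)\to y\in(0,\infty)$, then $s_n/t_n\to y^{1/\theta}$.

This follows from the uniform convergence theorem and Potter's bounds [Bingham, Goldie and Teugels (1987), Section 1.5].

Now let $Z_n=\widehat\Gamma_n-\Gamma_n$ and

$$\varepsilon_n=\max_{0\le j\le2}\ \sup_{0<h\le1}\frac{|D^jZ_n(h)|}{1+\Gamma_n(h)}.$$

**LEMMA 2.1.** *We have $E\varepsilon_n^2\le Cn^{-1/10}$ and $\varepsilon_n\to0$ almost surely. For $0\le j\le3$ and $h\le e$ we have $|ED^jZ_n(h)|\le Ch$ and, if $f$ is bounded,*

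$$E(D^jZ_n(h))^2\le C\|f\|_\infty\,h\,(1+\Gamma_n(h)).\tag{2.3}$$

*The constants depend only on an upper bound for $\|f\|$ and a lower bound for $G(e)$.*

**PROOF.** For an even Schwartz function $J$ with Fourier transform $\hat J$, let

$$U_n(J,h)=\frac1{n(n-1)}\sum_{i\ne k}J_h(X_i-X_k).$$

Its mean is $\int\hat J(hu)\,\nu(du)$. We have $\mathrm{LS}_n(h)=R/(nh)+U_n((1-n^{-1})K*K-2K,h)$. Differentiating gives

$$D^jZ_n(h)=\frac{nh}R\big(U_n(Q_j,h)-EU_n(Q_j,h)\big)+\frac hR\,U_n(P_j,h),\tag{2.4}$$

where $Q_j$ and $P_j$ have transforms $q_j=(1+v\,d/dv)^jq$ and $(1+v\,d/dv)^j(2v^2e^{-v^2})$.

The density of $X_1-X_2$ is bounded by $\|f\|^2$. Therefore

$$E|J_h(X_1-X_2)|\le C\|f\|^2,\qquad EJ_h(X_1-X_2)^2\le C\|f\|^2/h.\tag{2.5}$$

In particular, the last term of (2.4) has first absolute moment and second moment at most $C\|f\|^2h$.

Suppose that

$$\hat J(v)^2\le Cq(v)e^{-v^2/4},\tag{2.6}$$

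which is true for each $Q_j$. Parseval's identity gives $\|J_h*f\|^2\le CA(h)$. Fourier inversion and the Cauchy–Schwarz inequality give $\|J_h*f\|_\infty^2\le CA(h)/h$. It follows that

$$E(J_h*f)(X_1)^2\le CA(h)\min\big(\|f\|_\infty,\ h^{-1/2}\|f\|\big).\tag{2.7}$$

Insert (2.5) and (2.7) in the standard bound

$$\operatorname{var}U_n(J,h)\le\frac4nE(J_h*f)(X_1)^2+\frac2{n(n-1)}EJ_h(X_1-X_2)^2.$$

This proves (2.3). Since $U$-statistics are reversed martingales, the same bounds and Doob's inequality show that, for every square integrable $f$,

$$E\max_{m\le n\le2m}(D^jZ_n(h))^2\le Ch^{1/2}(1+\Gamma_m(h)).\tag{2.8}$$

Let $Y$ be continuously differentiable and put $\Phi=Y^2/(1+\Gamma_n)^2$. By (2.2),

$$D\Phi\ge-11\,\frac{Y^2+(DY)^2}{(1+\Gamma_n)^2}.$$

Integrate from $h$ to $t$, and then average over $t\in[h,eh]$ with respect to $dt/t$. We get

$$\frac{Y(h)^2}{(1+\Gamma_n(h))^2}\le12\int_h^{eh}\frac{Y(t)^2+(DY(t))^2}{(1+\Gamma_n(t))^2}\,\frac{dt}t.\tag{2.9}$$

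Taking $Y=D^jZ_n$ and using (2.8) and (2.2), we obtain

$$E\max_{m\le n\le2m}\varepsilon_n^2\le C\int_0^e\frac{t^{-1/2}\,dt}{1+cmt^5}\le Cm^{-1/10}.$$

The last bound is summable along $m=2^k$, which gives almost sure convergence. □

**LEMMA 2.2.** *The minimizer $h_n^*$ exists, and $H_n$ exists almost surely. Almost surely $H_n\to0$ and $\Gamma_n(H_n)\to1$. Furthermore, $h_n^*\to0$, $nh_n^*\to\infty$ and $\Gamma_n(h_n^*)=1+O(h_n^*)$.*

**PROOF.** The function $h\,\mathrm{LS}_n(h)$ is bounded by a constant. Almost surely it tends to $R/n$ as $h\to0$, and to $R-2K(0)<0$ as $h\to\infty$. Its expectation has the same limits. Since $E\,\mathrm{LS}_n=\mathrm{MISE}_n-\|f\|^2$, both minima are attained.

Let $\varphi_n$ be the empirical characteristic function. Writing $\mathrm{LS}_n$ in terms of $|\varphi_n|^2$, we see that

$$\sup_{h\ge1/2}\big|\mathrm{LS}_n(h)+\|f\|^2-B(h)\big|\le\frac Cn+C\int e^{-u^2/8}|\varphi_n(u)-\varphi(u)|\,du.\tag{2.10}$$

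The right side tends to 0 almost surely and has mean at most $Cn^{-1/2}$. For $h\ge1$ we have $B(h)-B(1/2)\ge cG(e)$. So eventually $H_n<1$ and $h_n^*<1$.

Now (2.1) and Lemma 2.1 give $\Gamma_n(H_n)\to1$. Similarly, $E\widehat\Gamma_n(h_n^*)=1$ gives $\Gamma_n(h_n^*)=1+O(h_n^*)$. By (2.2), both bandwidths are $O(n^{-1/5})$. Finally, $A(0+)=0$ implies $nh_n^*\to\infty$. □

The next lemma is the main step.

**LEMMA 2.3.** *Let $\tau$ be a real number such that $\liminf_nP(|T_n-\tau|<\delta)>0$ for every $\delta>0$. Then $G$ is regularly varying at 0 with index $\tau$.*

**PROOF.** By Lemmas 2.1 and 2.2 we can fix, for each $n$, one sample of size $n$ in such a way that $\varepsilon_n\to0$, $H_n\to0$ and $T_n\to\tau$. These samples need not be nested. The rest of the argument is deterministic, and all indices are taken large. Note that $\tau\ge0$, because $T_n\ge0$.

Put $\lambda_n=(1+\varepsilon_n)/(1-\varepsilon_n)$. On $(0,1]$ we have

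$$(1-\varepsilon_n)(\Gamma_n-\lambda_n)\le\frac{nh^2}R\,\mathrm{LS}_n'\le(1+\varepsilon_n)(\Gamma_n-\lambda_n^{-1}).$$

Divide by $h^2$ and integrate. Since $H_n$ is a global minimizer,

$$n\big(B(H_n)-B(s)\big)\le\lambda_nR\,(s^{-1}-H_n^{-1}),\qquad0<s<H_n,\tag{2.11}$$

$$n\big(B(s)-B(H_n)\big)\ge\lambda_n^{-1}R\,(H_n^{-1}-s^{-1}),\qquad H_n<s\le1.\tag{2.12}$$

If $H_m<H_n$, then (2.11) for $n$ and (2.12) for $m$ imply $n/m\le\lambda_n\lambda_m$. Hence

$$H_n\le H_m\qquad\text{whenever }n\ge2m.\tag{2.13}$$

Let $g_n(t)=\Gamma_n(tH_n)$. By (2.1),

$$g_n(1)\to1,\qquad g_n'(1)\to\tau.\tag{2.14}$$

Since $A(h)/h^4$ decreases, $B(h)-B(h/2)\ge\frac{15}{64}A(h)$. Together with (2.11) at $s=tH_n/2$, this gives $g_n(t)\le9\lambda_n$ for $t\le1$. For $t\ge1$ we have $g_n(t)\le t^5g_n(1)$. So (N) applies. We also have the identity

$$g_m(t)=\frac mn\,g_n\Big(t\,\frac{H_m}{H_n}\Big).\tag{2.15}$$

Define $W_n=\max\{|\log(H_m/H_n)|:n/2\le m\le n\}$.

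*Step 1. If $W_n$ is bounded along a subsequence, then $\tau>0$ and $g_n(t)\to t^\tau$ locally uniformly along it.*

Take any further subsequence along which $g_n\to g$. By a diagonal argument we may assume that $H_{\lceil yn\rceil}/H_n\to t_y$ for every rational $y\in[1/2,1]$. The points $t_y$ lie in a compact subset of $(0,\infty)$. By (2.14) and (2.15),

$$y\,g(t_y)=1,\qquad y\,t_y\,g'(t_y)=\tau.$$

The first equation shows that the $t_y$ are distinct. They are all zeros of the analytic function $tg'(t)-\tau g(t)$, which therefore vanishes identically. As $g(1)=1$, we get $g(t)=t^\tau$. Finally, $g(t_{1/2})=2$ excludes $\tau=0$.

*Step 2. Along such a subsequence, $H_m/H_n\sim(n/m)^{1/\tau}$ uniformly for $n/5\le m\le n/2$.*

By (2.13) it suffices to consider sequences with $m/n\to y$ and $H_m/H_n\to t_*\in[1,\infty]$. Put $t_0=y^{-1/\tau}$. If $t_*$ is finite, then (2.14) and (2.15) give $yt_*^\tau=1$, so $t_*=t_0$ as required.

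Suppose that $t_*=\infty$. Apply (2.11) with index $m$ and $s=t_0H_n$. This yields

$$\frac mn\int_{t_0}^{H_m/H_n}g_n(t)\,\frac{dt}{t^2}\le\frac{\lambda_m}{t_0}.$$

By Fatou's lemma, $\int_{t_0}^\infty yt^{\tau-2}dt\le\int_{t_0}^\infty t^{-2}dt$. This is impossible, since $yt^\tau>1$ for $t>t_0$.

*Step 3. We have $\liminf W_n<\infty$.*

By (2.13), $W_{2^k}\le\log(H_{2^{k-2}}/H_{2^{k+1}})$. Since $A$ is bounded and $g_n(1)\to1$, we have $H_n\ge c/n$. By telescoping, the sum of the $W_{2^k}$ up to $k=l$ is $O(l)$. This proves the claim, and Step 1 now shows that $\tau>0$.

*Step 4. Backward induction.*

Fix $w>\max(\liminf W_n,\ \tau^{-1}\log2)$ and call $n$ good if $W_n\le w$. There are infinitely many good integers. By Steps 1 and 2, $W_{\lfloor n/2\rfloor}\to\tau^{-1}\log2$ as $n\to\infty$ through good integers. So there is an $n_0$ such that $\lfloor n/2\rfloor$ is good whenever $n\ge n_0$ is good.

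Repeated halving of a large good integer shows that for every $m\ge n_0$ there is a good $n$ with $2m\le n<4m$. Apply Steps 1 and 2 and (2.15) to this $n$. Along the full sequence we obtain $H_{m-1}/H_m\to1$, and $g_m(t)\to t^\tau$ locally uniformly.

For small $h$, let $m$ be the first index with $H_m\le h$. Then $h/H_m\to1$ as $h\to0$, and

$$\frac{G(th)}{G(h)}=\frac{g_m(th/H_m)}{g_m(h/H_m)}\to t^\tau.\qquad\square$$

**PROOF OF THEOREM 1.2.** Assume (b). By Lemma 2.2, almost surely $\Gamma_n(tH_n)\to t^\tau$ for all $t$. By (N), $D\Gamma_n(H_n)\to\tau$, and (c) follows from (2.1) and Lemma 2.1. Clearly (c) implies (d), and (d) implies (b) by Lemma 2.3.

If $T_n$ converges in distribution, Lemma 2.3 applies to every point in the support of the limit. The index of $G$ is unique, so the support is a single point. It lies in $[1,5]$ because $ch^5\le G(h)\le Ch$ for $h\le1$.

By Lemma 2.2, $G(h_n^*)\sim R/n$. So (b) implies (a) by (R). Conversely, assume (a). Then $h_{n+1}^*/h_n^*\to1$. Let $n(h)$ be the largest $n$ with $h_n^*\ge h$. As $h\to0$ we have $h^*_{n(h)}\sim h$, and the monotonicity of $G(h)/h^5$ gives $G(h)\sim R/n(h)$. By (R), $n(th)/n(h)\to t^{-\tau}$, which proves (b).

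Now let $\tau>1$. Uniformly in $h$,

$$\mathrm{MISE}_n(h)=\frac R{nh}+B(h)+O(n^{-1}).\tag{2.16}$$

Under (b), Karamata's theorem gives $B(h)\sim A(h)/(\tau-1)$. Hence

$$M_n\sim\frac R{nh_n^*}\cdot\frac\tau{\tau-1},\tag{2.17}$$

and (e) follows from (a).

Finally, assume (e) and put $\theta=1-1/\tau$. Then $nM_n\to\infty$. For $y>0$, insert (2.16) in the inequality $M_{\lfloor n/y\rfloor}\le\mathrm{MISE}_{\lfloor n/y\rfloor}(h_n^*)$ and divide by $M_n$. We get

$$y^\theta-1\le(y-1)\frac R{nh_n^*M_n}+o(1).$$

Letting $y$ approach 1 from both sides shows that $R/(nh_n^*M_n)\to\theta$. This implies (a). □

**PROOF OF COROLLARY 1.3.** Write $h=h_n^*$. By Lemma 2.2 and (R), for every density that has an index,

$$H_n/h\to1\qquad\text{almost surely}.\tag{2.18}$$

The first claim follows from (2.17).

For the second, put $b=K_h*f-f$ and $\zeta_i=K_h(\cdot-X_i)-K_h*f$. Then

$$\mathrm{ISE}_n(h)=\|b\|^2+\frac2n\sum_i\langle b,\zeta_i\rangle+\frac1{n^2}\sum_{i\ne k}\langle\zeta_i,\zeta_k\rangle+\frac1{n^2}\sum_i\|\zeta_i\|^2.$$

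Here $K_h*b=J_h*f$ with $J=K*K-K$, which satisfies (2.6). By (2.7), (2.5) and $\|\zeta_i\|^2\le4R/h$, the three random terms have variances $O(A(h)n^{-1}h^{-1/2})$, $O(n^{-2}h^{-1})$ and $O(n^{-3}h^{-2})$. Each is $o((nh)^{-2})$. Thus $\mathrm{ISE}_n(h)/M_n\to1$ in probability.

When $H_n\in[h/2,2h]$,

$$\|f_{nH_n}-f_{nh}\|^2\le|\log(H_n/h)|\int_{h/2}^{2h}\|Df_{nt}\|^2\,\frac{dt}t.$$

Since $v^4e^{-v^2}\le q(v)$, we have $E\|Df_{nt}\|^2\le A(t)+C/(nt)=O(M_n)$ on this range. By (2.18) the right side is $o_p(M_n)$, which completes the proof. □

Next we translate assumptions on $S$ into expansions of $G$.

**LEMMA 2.4.** *Assume Condition S with $1<\tau<5-\rho$, and put $\beta=\alpha(\tau-1)\int_0^\infty q(v)v^{-\tau}dv$. Then*

$$D^jG(h)=\beta\tau^jh^\tau+O(h^{\tau+\rho}),\qquad j=0,1,$$

*uniformly over $f\in\mathscr F_\tau$ and over $\tau$ in compact subsets of $(1,5-\rho)$. Under (1.3) with $1<\tau<9/2$, the expansion holds with remainder $o(h^{\tau+1/2})$.*

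**PROOF.** By Fubini's theorem,

$$D^jG(h)=h\int_0^\infty q_j'(v)S(v/h)\,dv.$$

Since $S\le\Lambda$, the bound in Condition S holds for all $x>0$ with $2\Lambda$ in place of $\Lambda$. Replacing $S(x)$ by $\alpha x^{1-\tau}$ and integrating by parts gives the main term. The error is at most

$$2\Lambda h^{\tau+\rho}\int_0^\infty|q_j'(v)|v^{1-\tau-\rho}\,dv.$$

The integral is finite because $q_j'(v)=O(v^3)$ at 0. Under (1.3), use the same calculation with $\rho=1/2$ and dominated convergence. □

We quote the following limit theorem from van Es (1992), Proposition 2.3, where it is derived from Jammalamadaka and Janson (1986).

**PROPOSITION 2.5.** *Let $f$ be bounded and almost everywhere continuous, and let $J$ be even, bounded and integrable. Let each $\ell_n$ be a bounded function. Suppose that $h=h_n\to0$ and $nh\to\infty$, and put $\ell_n^*=2(n-1)h\,J_h*f+\ell_n$. Assume that*

$$\sup_x|\ell_n^*(x)-E\ell_n^*(X_1)|=o(nh^{1/2}),\qquad\frac{\operatorname{var}\ell_n^*(X_1)}{nh}\to v\in(0,\infty).$$

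*Then $V_n=\sum_{i\ne k}J((X_i-X_k)/h)+\sum_i\ell_n(X_i)$ satisfies*

$$\frac{V_n-EV_n}{nh^{1/2}}\to_{\mathscr D}N\Big(0,\ 2\int J^2\int f^2+v\Big).$$

The conclusion extends to $v=0$. To see this, add $\delta\sqrt{nh}$ times the indicator of a set of probability $1/2$ to $\ell_n$. This changes the normalized statistic by a centered term of variance $\delta^2/4$, and we may let $\delta\to0$.

**PROOF OF THEOREM 1.4.** We linearize as in Hall and Marron (1987) and van Es (1992). Put $h=h_n^*$, $y=\log(H_n/h)$ and $Y_j=D^jZ_n(h)-ED^jZ_n(h)$. By (2.3), $Y_j=O_p(\sqrt h)$. We have

$$\widehat\Gamma_n(h)=1+Y_0,\qquad D\widehat\Gamma_n(h)=\tau_n+Y_1.$$

By (N), Lemma 2.1 and (2.18), $D^j\widehat\Gamma_n\to\tau^j$ uniformly between $h$ and $H_n$, for $j=1,2$. The mean value theorem and (2.1) give

$$0=Y_0+(\tau+o_p(1))y,\qquad T_n-\tau_n=Y_1+(\tau^2+o_p(1))y.$$

Hence $-y=Y_0/\tau+o_p(\sqrt h)$ and $T_n-\tau_n=Y_1-\tau Y_0+o_p(\sqrt h)$. The last term of (2.4) is $O(h)$ in mean. So, up to $o_p(\sqrt h)$, these two variables equal the centered versions of

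$$\frac1{R(n-1)}\sum_{i\ne k}J\Big(\frac{X_i-X_k}h\Big),$$

with $J=J^{(1)}$ and $J=J^{(2)}$, respectively.

Both functions are nonzero and satisfy (2.6). By (2.7), $nh\operatorname{var}((J_h*f)(X_1))$ is bounded, which proves the claim on $\sigma_{ni}$. Apply Proposition 2.5 with $\ell_n=0$ along any subsequence on which this quantity converges. Its first assumption holds because $J_h*f$ is uniformly bounded. The two limits follow.

Finally, $\tau_n=DG(h)/G(h)+O(h)$ by Lemmas 2.1 and 2.2. Under (1.3), Lemma 2.4 gives $\tau_n=\tau+o(\sqrt h)$. □

**PROOF OF THEOREM 1.6(i).** All statements in this proof are uniform over $\tau\in I$ and $f\in\mathscr F_\tau$. Condition S provides fixed $1\le x_0<x_1$ with $S(x_0)-S(x_1)\ge c$, so $G(e)\ge c$. The moment bounds for $\varepsilon_n$ and for (2.10) are therefore uniform. The proof of Lemma 2.2, combined with Lemma 2.4, gives

$$h_n^*\sim\Big(\frac R{\beta n}\Big)^{1/\tau},\qquad H_n/h_n^*\to1\quad\text{in probability}.\tag{2.19}$$

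Integrating the expansion of $B'(h)=G(h)/h^2$ shows that (2.17) is uniform too.

Put $\tilde h=n^{-1/(\tau+\kappa)}$, so that $r_n(\tau)=\tilde h^\rho$. By (2.19), with probability tending to 1 we have $|L_n-\tau|\le C/\log n$. Then $\widetilde H_n$ lies in $[\tilde h/C',C'\tilde h]$ for a constant $C'$. Within any fixed factor of $\tilde h$, Lemma 2.4 gives

$$\Gamma_n\asymp\tilde h^{-\kappa},\qquad D\Gamma_n/\Gamma_n=\tau+O(\tilde h^\rho).$$

By (2.3) and (2.9), the supremum of $|Z_n|+|DZ_n|$ over $[\tilde h/C',C'\tilde h]$ is $O_p(\tilde h^{1/2}(1+\tilde h^{-\kappa})^{1/2})$. After division by $\Gamma_n$ this becomes

$$O_p\big(\tilde h^{\kappa+1/2}+\tilde h^{(\kappa+1)/2}\big)=O_p(\tilde h^\rho),$$

by the definition of $\kappa$. Thus $T_n^{(\rho)}=\tau+O_p(\tilde h^\rho)$. □

**PROOF OF THEOREM 1.6(ii).** Let $f_*$ be the density with characteristic function $(1-2|u|)_+$. It is bounded, and under $f_*$ an observation is uniform modulo $2\pi$. We consider densities

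$$f=f_*p,\qquad p(x)=1+\sum_{k\ge1}(a_k\cos kx+b_k\sin kx),\qquad\tfrac12\le p\le\tfrac32.$$

Put $e_k=a_k^2+b_k^2$. The integer translates of $(1-2|u|)_+$ do not overlap, so

$$S(k-\tfrac12)=\frac1{12\pi}\sum_{j\ge k}e_j,\qquad k\ge1.$$

Suppose that

$$e_k=\eta_n^2\,k^{-\tau'}\big(1+O(k^{-\rho})\big)\tag{2.20}$$

uniformly in $k$ and $n$, where $\eta_n\to\eta>0$ and $\tau'\to\tau$. Since $S$ is monotone and $\rho\le1$, it follows that $f\in\mathscr F_{\tau'}$ for large $\Lambda$ and $n$, with $\alpha=\eta_n^2/(12\pi(\tau'-1))$.

There are signs $s_k=\pm1$ with $|\sum_{k=1}^ls_ke^{ikx}|\le5\sqrt l$ for all $l$ and $x$ [Rudin (1959)]. If $(d_k)$ is decreasing and $0\le d_k\le k^{-\tau/2}$, summation by parts gives

$$\Big|\sum_ks_kd_k\cos kx\Big|\le5\sum_kk^{-(\tau+1)/2}<\infty.$$

Choose $\eta\in(0,1)$ so that $\eta$ times this bound is at most $1/4$. Our null density $f_0=f_*p_0$ has $a_k=\eta s_kk^{-\tau/2}$ and $b_k=0$. It satisfies (2.20) with $\tau'=\tau$.

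Let $\tilde h$ be as above, $m=\lceil1/\tilde h\rceil$ and $\delta=c_0r_n(\tau)$, where $c_0\le1$ will be chosen small. Then $m^\delta\to1$, and

$$\delta\log(m/k)\le Ck^{-\rho},\qquad1\le k\le m.\tag{2.21}$$

*The case $\rho\ge1/2$.* The alternative has $b_k=0$ and cosine coefficients $a_k'=a_k\min(1,m/k)^{\delta/2}$. By (2.21) it satisfies (2.20) with $\tau'=\tau+\delta$ and $\eta_n^2=\eta^2m^\delta$. For one observation, its chi-square divergence from $f_0$ is at most

$$\sum_k(a_k-a_k')^2\le\delta^2\sum_{k>m}k^{-\tau}\log^2(k/m)\le C\delta^2m^{1-\tau}\le Cc_0^2/n.$$

For the whole sample the divergence is at most $\exp(Cc_0^2)-1$.

*The case $\rho<1/2$.* We keep the $a_k$ and add to $p_0$ the random function

$$w_\xi(x)=\sum_{k>m}\xi_kd_k\sin kx,\qquad d_k^2=\eta^2k^{-\tau}\big((k/m)^\delta-1\big),$$

where the $\xi_k$ are independent symmetric signs. For every choice of signs, (2.20) holds with $\tau'=\tau-\delta$ and $\eta_n^2=\eta^2m^{-\delta}$.

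The Salem–Zygmund inequality [Kahane (1985), Chapter 6] states that, for real $c_k$ and $l\ge2$,

$$E\sup_x\Big|\sum_{k\le l}\xi_kc_k\sin kx\Big|\le C\Big(\log l\sum_{k\le l}c_k^2\Big)^{1/2}.$$

Apply it to the blocks $2^jm<k\le2^{j+1}m$, using $d_k^2\le k^{-(1+\tau)/2}$ for large $n$. Summing over $j$ gives $E\|w_\xi\|_\infty\to0$. So the event $\Omega=\{\|w_\xi\|_\infty\le1/4\}$ has probability tending to 1. Our alternative is the mixture of the sample distributions under $f_*(p_0+w_\xi)$, with $\xi$ conditioned on $\Omega$.

Let $\chi^2$ be its chi-square divergence from the null, and let $\xi'$ be an independent copy of $\xi$. Then

$$1+\chi^2=E\Big[\Big(1+\int\frac{f_*w_\xi w_{\xi'}}{p_0}\Big)^n\ \Big|\ \xi,\xi'\in\Omega\Big]\le P(\Omega)^{-2}E\exp\Big(n\sum_{k,l}\Theta_{kl}\xi_k\xi_l'\Big).$$

Here $\Theta_{kl}=d_kd_l\omega_{kl}$ and $\omega_{kl}=\int f_*p_0^{-1}\sin kx\sin lx\,dx$. Bessel's inequality gives $\sum_l\omega_{kl}^2\le C$. We also have $2d_k^2d_l^2\le d_k^4+d_l^4$ and $d_k^2\le\delta k^{-\tau}(k/m)^\delta\log(k/m)$. Therefore

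$$\sum_{k,l}\Theta_{kl}^2\le C\sum_kd_k^4\le C\delta^2m^{1-2\tau}\le Cc_0^2/n^2.$$

Since $\cosh t\le e^{t^2/2}$, replacing first $\xi$ and then $\xi'$ by standard normal variables can only increase the last expectation. For a finite section of $\Theta$ with eigenvalues $\theta_j$, the resulting value is

$$\prod_j(1-n^2\theta_j^2)^{-1/2}\le\exp(Cc_0^2),$$

provided $c_0$ is small. Fatou's lemma extends the bound to the full matrix. Hence $\chi^2\le\exp(Cc_0^2)-1+o(1)$.

In both cases we can choose $c_0$ so that the total variation distance between null and alternative is eventually at most $1/3$. Every test then has an error probability of at least $1/3$ under one of them. Their indices differ by $\delta$, so the assertion follows with $c=c_0/2$. □

**PROOF OF COROLLARY 1.7.** On $\mathscr F_{\tau,n}$ we have $r_n(\tau(f))\asymp r_n(\tau)$. By (2.19) and Theorem 1.6(i),

$$\log\frac{H_{n,N}}{h_N^*}=\Big(\frac1{\tau(f)}-\frac1T\Big)\log\frac Nn+o_p(1)=O_p\big(r_n(\tau)\log N\big)+o_p(1),$$

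uniformly. Together with (2.17), this proves the first assertion.

For the second, take the null and the alternative of the preceding proof. Their constants $\beta$ have ratio tending to 1. By (2.19) and (2.17), their values of $\log h_N^*$ differ in absolute value by

$$\frac{\delta\log N}{\tau\tau'}+o(1),$$

and so do their values of $\log M_N$. If $r_n(\tau)\log N$ does not tend to 0, this difference is bounded away from 0 along a subsequence. A uniformly ratio consistent estimator would then give a test with both error probabilities tending to 0 along that subsequence. This contradicts the bound on the total variation distance. □

**PROOF OF THE CLAIMS IN REMARK 1.8.** Let $k=1$ if $f$ has a jump, and $k=2$ if $f$ is continuous and has a kink. Let $\delta_j$ be the jumps of $f^{(k-1)}$, located at the points $x_j$. Integration by parts gives

$$(-iu)^k\varphi(u)=\sum_j\delta_je^{iux_j}+\psi(u),\qquad\psi\in L^2.$$

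Take squared moduli, divide by $2\pi u^{2k}$ and integrate over $|u|>x$. Products of distinct exponentials contribute $O(x^{-2k})$. By the Cauchy–Schwarz inequality, the terms containing $\psi$ contribute $o(x^{1/2-2k})$. Hence

$$S(x)=\frac{\sum_j\delta_j^2}{\pi(2k-1)}\,x^{1-2k}\big(1+o(x^{-1/2})\big).$$

This is (1.3) with $\tau=2k$, and Lemma 2.4 shows that $f$ has index $2k$.

If there are no jumps or kinks, then $\int u^4\,\nu(du)$ is finite. By (1.2), $G(h)/h^5$ converges to this positive number, so $f$ has index 5. □
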